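\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{geometry}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathrm{E}}
\def\d{{\rm d}}
\def\1{\mathbf{1}}
\def\cF{\mathcal F}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\cS{\mathcal S}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\renewcommand{\vec}{\bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\title{Change-point detection in cross-sectional dependence under a linear number of marginal breaks at unknown instants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Omnibus tests for a break in a copula rely on estimates of the margins, which must therefore change rarely or in a structured way. We show that this restriction can be removed if the margins do not change at the same instants. Suppose that the observations are independent and that their continuous margins change arbitrarily at unknown instants, any two marginal breaks being at least eight observations apart. Every complete copula can then be estimated consistently, and a rank test of guaranteed finite-sample level detects every change from or to such a copula. Completeness is an injectivity condition satisfied by the usual elliptical and Archimedean families. Simultaneous breaks can be added at $o(n)$ instants, but not at a positive fraction of the instants. For bivariate data with known break instants, we give a necessary and sufficient condition for consistent detection: three observations per marginal regime are enough, and two are not.
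\end{abstract}
\begin{keyword}
non-parametric tests, copula, ranks, incidental parameters, identification, completeness
\end{keyword}

\maketitle

\section{Introduction}

Consider independent $d$-dimensional observations $\vec X_1,\ldots,\vec X_n$, $d\ge2$, and denote by $F_{ij}$ the cumulative distribution function (c.d.f.) of $X_{ij}$, assumed continuous. By the theorem of \citet{Skl59}, the law of $\vec X_i$ is described by these margins and by its copula, which is the c.d.f.\ of
$$
\vec U_i=(F_{i1}(X_{i1}),\ldots,F_{id}(X_{id})).
$$
We wish to decide between the hypotheses
\begin{align}
\label{H0c}H_{0,c}&:\ \vec X_1,\ldots,\vec X_n\text{ share one copula }C,\\
\label{H1c}H_{1,c}(k,C_1,C_2)&:\ \text{the copula of $\vec X_i$ is $C_1$ for $i\le k$ and $C_2\neq C_1$ for $i>k$}.
\end{align}
The array $\vec F=(F_{ij})$ is a nuisance parameter. We say that margin $j$ \emph{breaks} at $t$ if $F_{tj}\ne F_{t+1,j}$.

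For constant margins, tests of \eqref{H0c} are given by \citet{BucRup13} and \citet{BucKojRohSeg14}. \citet{Roh16} allows a fixed number of marginal breaks at known instants. He computes ranks between consecutive breaks, shows that the limit distribution is unaffected, and leaves the case of unknown instants open. Other authors filter the margins with a dynamic model \citep{NasRemBah22,HuaSon26}. Smoothing is used by \citet{DetWuZho19} to test a correlation and by \citet{PorSeg18} to estimate a copula. In all these works, the relevant features of the margins can be estimated consistently.

Now suppose that every margin is renewed after a bounded number of observations. Then neither the margins nor their break instants can be estimated consistently. This is an incidental parameter problem in the sense of \citet{NeySco48}, with a whole c.d.f.\ for each regime. A scalar parameter may survive in such a setting, as the variance does under frequent changes in the mean \citep{HaoNiuXia23}. There is a simple reason to expect that a copula does not. The ranks of $m$ observations take finitely many values, so their law gives finitely many functionals of $C$. The laws for all $m$ determine $C$ \citep{HopEtAl13,Gru24}, but a fixed $m$ is known to suffice only for special copulas, such as independence \citep{KraPik13}.

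The aim of this paper is to show that this obstacle is specific to \emph{simultaneous} breaks. When the first margin breaks and the second does not, observations on the two sides can still be compared through the second coordinate. Such comparisons form chains of arbitrary length, and we prove that their probabilities determine every \emph{complete} copula (Condition~\ref{cond:complete} and Theorem~\ref{thm:id}). This has the following consequences.
\begin{enumerate}
\item Let the break instants be unknown, and let any two marginal breaks be at least eight observations apart. There can be about $n/8$ breaks, of any size and shape. Every complete copula can be estimated consistently, and a test of finite-sample level $\alpha$ detects every change from or to a complete copula. If arbitrary breaks are allowed at $e_n$ further instants, the conclusions persist exactly when $e_n=o(n)$ (Theorem~\ref{thm:unknown}).
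\item Let $d=2$, let the instants be known, and let each marginal regime contain at least three observations. All changes between complete copulas can be detected if and only if the longest period without a simultaneous break tends to infinity on both sides of the change (Theorem~\ref{thm:known}). Three cannot be replaced by two, and completeness cannot be omitted (Proposition~\ref{prop:sharp}).
\end{enumerate}
To our knowledge, these are the first results of non-parametric identification and omnibus testing for a copula when every margin is replaced by an arbitrary new one after a bounded number of observations.

Several ingredients come from elsewhere. Completeness is a standard identifying condition in econometrics \citep{NewPow03}. Computing inner products by gluing graphs, and replacing an edge by a linear combination of longer paths, are ideas of the theory of graph algebras; see the connectors of \citet{LovSze09}. The threshold between two and three has a finite-dimensional analogue in the recovery of a path from its signature tensors \citep{PfeSeiStu19}. We measure marginal breaks with the two-sample kernel of \citet{Leh51}. In the lower bounds, Ramsey's theorem reduces arbitrary procedures to comparisons, as in \citet{MorSniMan85}.

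Section~\ref{sec:id} states the identification theorem. Known break instants are treated in Section~\ref{sec:known} and unknown ones in Section~\ref{sec:unknown}. Section~\ref{sec:disc} verifies completeness for the usual families and discusses the scope of the results. The proofs are collected in the appendices.

\section{Identification of the copula from chains of comparisons}\label{sec:id}

We write $L^2$ for the real space $L^2([0,1])$ and $\scal{\cdot}{\cdot}$ for its inner product. For $\vec U$ with c.d.f.\ $C$, put
$$
T_{jl}f(u)=\E\{f(U_l)\mid U_j=u\},\qquad f\in L^2,\quad j,l\in\{1,\ldots,d\}.
$$
These operators are contractions, with $T_{jl}^*=T_{lj}$, $T_{jl}1=1$ and $T_{jj}=\mathrm{Id}$. The copula $C$ is called \emph{complete} if it satisfies the following condition.

\begin{condition}\label{cond:complete}
For every $j\in\{1,\ldots,d\}$, there is $l\ne j$ such that $T_{jl}$ and $T_{lj}$ are injective.
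\end{condition}

No density and no partial derivatives are required. The Gaussian and Student copulas with non-zero correlations are complete, and so are the Clayton, Gumbel--Hougaard and Frank copulas with positive dependence; see Section~\ref{sec:ex}.

A \emph{comparison tree} $\omega$ is a finite tree whose edges are oriented and carry a colour in $\{1,\ldots,d\}$. We write $(a,b,j)\in\omega$ for an edge of colour $j$ from $a$ to $b$. Attach independent vectors $\vec U_a$ with c.d.f.\ $C$ to the vertices, and define
\begin{equation}\label{pomega}
p_\omega(C)=\Pr\{U_{aj}<U_{bj}\text{ for all }(a,b,j)\in\omega\}.
\end{equation}
We use two countable families of trees. In both, every connected piece of one colour has at most four vertices.

\begin{definition}\label{def:trees}
(i) A \emph{run} of a path is a maximal subpath of one colour. For $d=2$ and $\kappa\in\{3,4\}$, $\cP_\kappa$ is the set of paths in which every run has at most $\kappa$ vertices and, of any two consecutive runs, at least one is a single edge.

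(ii) A \emph{$j$-leg} is a path made of at least two subpaths of colour $j$, called \emph{beads}, joined by single edges of one other colour. Each bead has two, three or four vertices, and the first and last beads have at most three. The \emph{root} is the first vertex of the first bead.

(iii) A \emph{spider} is obtained by choosing one $j$-leg for each $j$ in a non-empty subset of $\{1,\ldots,d\}$ and identifying their roots. At most one of the legs may have a first bead with three vertices.
\end{definition}

The orientations of the edges are arbitrary. When $d=2$, every spider belongs to $\cP_4$. The following result, proved in \ref{app:id}, is the basis of the paper.

\begin{thm}\label{thm:id}
Let $C$ be a complete copula and let $C'$ be a copula.
\begin{enumerate}
\item[(i)] If $p_\omega(C')=p_\omega(C)$ for every spider $\omega$, then $C'=C$.
\item[(ii)] If $d=2$, $C'$ is complete and $p_\omega(C')=p_\omega(C)$ for every $\omega\in\cP_3$, then $C'=C$.
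\end{enumerate}
\end{thm}

The idea is the following. Given the vector at the root, the probability of a $j$-leg is a function of its $j$th coordinate. Under completeness, these functions span a dense subspace of $L^2$. They depend on the unknown copula, but their inner products, and the matrix of the integration operator between them, are again combinations of probabilities \eqref{pomega}. This is enough to determine the functions themselves, and then the copula.

It remains to fit the trees into the sample. A \emph{schedule} $B$ is a set of pairs $(t,j)$, each called a break of colour $j$ between the instants $t$ and $t+1$. The breaks of colour $j$ divide time into \emph{$j$-segments}, and all the breaks together divide it into \emph{cells}. A break is \emph{simultaneous} if all $d$ colours break at that instant, and a \emph{stretch} is an interval of instants that no simultaneous break divides. The schedule is \emph{$\Delta$-separated} if any two distinct elements $(t,j)$ and $(t',j')$ satisfy $|t-t'|\ge\Delta$. We denote by $\cF(B)$ the set of arrays of continuous margins all of whose breaks belong to $B$.

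A \emph{placement} of $\omega$ in a set of instants $I$ is an injective map $\iota$ from the vertices to $I$ such that $\iota(a)$ and $\iota(b)$ lie in one $j$-segment for every $(a,b,j)\in\omega$. If $\vec F\in\cF(B)$ and the observations indexed by $I$ have copula $C$, then
\begin{equation}\label{chi}
\chi=\prod_{(a,b,j)\in\omega}\1(X_{\iota(a)j}<X_{\iota(b)j})
\end{equation}
is a Bernoulli variable with mean $p_\omega(C)$.

\begin{lemma}\label{lem:place}
Let $\omega$ have $v$ vertices.
\begin{enumerate}
\item[(i)] Suppose that no two breaks of $B$ occur at one instant, and that the finite set $I$ has at least four elements between any two successive breaks. If $\omega$ is a spider and $|I|\ge v(2v+3)$, then $\omega$ has a placement in $I$.
\item[(ii)] Suppose that $d=2$ and that breaks of the same colour are at least $\kappa$ apart. If $\omega\in\cP_\kappa$, then $\omega$ has a placement in every stretch of length $v(v+1)^2$.
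\end{enumerate}
\end{lemma}

The lemma is proved in \ref{app:known}. The number four in (i) does not depend on the dimension.

\section{Detection of a break in the copula when the marginal break instants are known}\label{sec:known}

In this section, a schedule $B_n$ is given and $\vec F\in\cF(B_n)$. As in \citet{Roh16}, a margin may change at a scheduled instant, but need not do so.

\begin{condition}\label{cond:known}
One of the following holds for all $n$:
\begin{enumerate}
\item[(a)] $B_n$ is $4$-separated;
\item[(b)] $d=2$, and breaks of the same colour are at least $4$ apart;
\item[(c)] $d=2$, and breaks of the same colour are at least $3$ apart.
\end{enumerate}
\end{condition}

Cases (b) and (c) allow simultaneous breaks. Let $\omega_1,\omega_2,\ldots$ enumerate the spiders in case (a), $\cP_4$ in case (b) and $\cP_3$ in case (c). If $\omega_h$ has $v$ vertices, put $w_h=v(v+1)^2$. Cut each maximal stretch into consecutive windows of length $w_h$, and discard the remainder. By Lemma~\ref{lem:place}, applied to the breaks inside a window, each of the $N_h$ resulting windows provides a variable \eqref{chi}.

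For $N_h\ge2$ and $0\le r\le R_h=\ip{\log_2(N_h/2)}$, let $\bar\chi^-_{h,r}$ and $\bar\chi^+_{h,r}$ be the averages of these variables over the first $2^r$ and the last $2^r$ windows. Fix $\alpha\in(0,1)$ and set
$$
\beta_{h,r}=\frac{\alpha\,2^{-h-3}}{\{1+\min(r,R_h-r)\}^2},\qquad
\rho_{h,r}=\{2^{-r-1}\log(2/\beta_{h,r})\}^{1/2}.
$$
The test $\psi_n^{B}$ rejects $H_{0,c}$ if $|\bar\chi^-_{h,r}-\bar\chi^+_{h,r}|>2\rho_{h,r}$ for some $(h,r)$. Its power against a change at $k_n$ is governed by
$$
L_n=\min(L_n^-,L_n^+),
$$
where $L_n^-$ and $L_n^+$ are the lengths of the longest stretches contained in $\{1,\ldots,k_n\}$ and in $\{k_n+1,\ldots,n\}$.

Throughout, a test has \emph{level $\alpha$ on a class of margins} if its rejection probability under $H_{0,c}$ is at most $\alpha$ for every copula and every array in the class. Its \emph{minimal power} against \eqref{H1c} is the infimum of its rejection probability over the same class.

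\begin{thm}\label{thm:known}
Under Condition~\ref{cond:known}, the test $\psi_n^B$ has level $\alpha$ on $\cF(B_n)$ for every $n$. Moreover:
\begin{enumerate}
\item[(i)] If $L_n\to\infty$, its minimal power against $H_{1,c}(k_n,C_1,C_2)$ tends to one for all complete $C_1\ne C_2$. In cases (a) and (b), it is enough that one of the two copulas is complete.
\item[(ii)] If $L_n\not\to\infty$, then for every $\varepsilon>0$ there are complete copulas $C_1\ne C_2$ such that, for infinitely many $n$, every test of level $\alpha$ on $\cF(B_n)$ has minimal power at most $\alpha+\varepsilon$ against $H_{1,c}(k_n,C_1,C_2)$.
\end{enumerate}
\end{thm}

The converse (ii) concerns all tests, whether or not they are based on ranks. The same is true of the next result, in which there are no simultaneous breaks at all.

\begin{prop}\label{prop:sharp}
Let $d=2$. Let $B_n$ consist of breaks of the second margin at the multiples of $m$, and let $k$ be a multiple of $m$. In each of the following situations, every test of level $\alpha$ on $\cF(B_n)$ has minimal power at most $\alpha$ against $H_{1,c}(k,C_1,C_2)$, for all $n>k$:
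\begin{enumerate}
\item[(i)] $m=2$, $C_1$ is any complete copula with a density bounded away from zero, and $C_2\ne C_1$ is a suitable complete copula;
\item[(ii)] $m$ is arbitrary, and $C_1\ne C_2$ are suitable copulas, depending only on $m$, that are not complete.
\end{enumerate}
\end{prop}

Although $\psi_n^B$ uses no model for the copula, it attains the parametric rate at generic points of smooth models of any dimension.

\begin{prop}\label{prop:local}
Assume Condition~\ref{cond:known} and $\liminf L_n/n>0$. Let $\Theta\subset\R^q$ be open, and let $C_\theta$, $\theta\in\Theta$, be distinct complete copulas whose densities form a continuously differentiable map from $\Theta$ to $L^1([0,1]^d)$. There is a dense open set $\Theta_0\subset\Theta$ with the following property. If $\theta_n\to\theta\in\Theta_0$ and $\sqrt n\,\|\theta_n-\theta\|\to\infty$, then the minimal power of $\psi_n^B$ against $H_{1,c}(k_n,C_\theta,C_{\theta_n})$ tends to one.
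\end{prop}

The positive statements of this section are proved in \ref{app:known}, and the negative ones in \ref{app:lower}.

\section{Detection of a break in the copula when the marginal break instants are unknown}\label{sec:unknown}

The dimension is again arbitrary. For an integer $e\ge0$, let $\cF_n(e)$ be the set of arrays of continuous margins that satisfy the following condition.

\begin{condition}\label{cond:unknown}
The set $\{(t,j):F_{tj}\ne F_{t+1,j}\}$ becomes $8$-separated after the breaks occurring at no more than $e$ exceptional instants are removed.
\end{condition}

Only the bound $e$ is supplied to the procedure. Since the breaks cannot be located, we try every schedule in a window, and weight it by a statistic whose mean vanishes unless all its breaks are real. Let $\sigma(x,x';y,y')$ be the indicator that both $x,x'$ are smaller than both $y,y'$, or both are larger. Define
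\begin{equation}\label{flag}
\phi_{tj}=\sigma(X_{t-1,j},X_{tj};X_{t+1,j},X_{t+2,j})-\sigma(X_{t-1,j},X_{t+1,j};X_{tj},X_{t+2,j}).
\end{equation}

\begin{lemma}\label{lem:flag}
Suppose that margin $j$ breaks at no more than one of the instants $t-1,t,t+1$. Then
$$
\delta_{tj}:=\E\,\phi_{tj}=3\int(F_{tj}-F_{t+1,j})^2\,\d F_{t+1,j}\ \ge\ \|F_{tj}-F_{t+1,j}\|_\infty^3 .
$$
In particular, $\delta_{tj}>0$ if margin $j$ breaks at $t$, and $\delta_{tj}=0$ otherwise.
\end{lemma}

Fix a spider $\omega$ with $v$ vertices, so that $v\ge4$, and put $w=8v^2$. Number the instants of a window of length $w$ from $1$ to $w$. Let $P=\{2,\ldots,w-2\}\times\{1,\ldots,d\}$, and let $\cS$ be the family of $8$-separated subsets of $P$, including the empty set. For $S\in\cS$, define
$$
\phi_S=\prod_{(t,j)\in S}\phi_{tj},\qquad I_S=\{2,\ldots,w-1\}\setminus\bigcup_{(t,j)\in S}\{t-1,t,t+1,t+2\}.
$$
The set $I_S$ has at least four elements between successive breaks of $S$, and $|I_S|\ge w/2-4\ge v(2v+3)$. By Lemma~\ref{lem:place}(i), we can fix a placement of $\omega$ in $I_S$ for the schedule $S$. Let $\chi_S$ be the corresponding variable \eqref{chi}.

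Given $N$ disjoint windows, let $\hat a_S$ and $\hat b_S$ be the averages of $\phi_S$ and of $\phi_S\chi_S$ over them. For $\beta\in(0,1)$, put
\begin{equation}\label{tuning}
\epsilon=\Big\{\frac2N\log\frac{2^{dw+2}}{\beta}\Big\}^{1/2}+\frac eN,\qquad \eta=\epsilon^{1/w},\qquad \rho=6vdw\,\eta^{1/3}.
\end{equation}
Choose $\hat S\in\cS$ to maximize $\eta^{-|S|}\hat a_S$, ties being broken in a fixed order. Since $\hat a_\emptyset=1$, we have $\hat a_{\hat S}>0$. Our estimator $\hat p_\omega$ is the ratio $\hat b_{\hat S}/\hat a_{\hat S}$, truncated to $[0,1]$.

The weight $\phi_S$ deals with breaks of $S$ that are not real. The maximization deals with real breaks that are missing from $S$: if one of them mattered, adding it to $\hat S$ would increase the criterion.

\begin{prop}\label{prop:bound}
Let $\vec F\in\cF_n(e)$, and suppose that the observations in the $N$ windows have a common copula $C$, complete or not. Then $\Pr\{|\hat p_\omega-p_\omega(C)|>\rho\}\le\beta$.
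\end{prop}

Now enumerate the spiders as $\omega_1,\omega_2,\ldots$, and let $w_h$ be the window length just defined for $\omega_h$. For each $h\ge1$ and $r\ge0$ with $2^{r+1}w_h\le n$, compute $\hat p_{\omega_h}$ once from the first $2^rw_h$ observations and once from the last $2^rw_h$ observations, using
$$
N=2^r,\qquad \beta=\alpha\,2^{-h-r-2},\qquad e=e_n .
$$
The test $\psi_n$ rejects $H_{0,c}$ if, for some $(h,r)$, the two estimates differ by more than twice the radius $\rho$ in \eqref{tuning}. It depends on the data only through their componentwise ranks.

\begin{thm}\label{thm:unknown}
Let $d\ge2$, and let $(e_n)$ be a sequence of non-negative integers.
\begin{enumerate}
\item[(i)] The test $\psi_n$ has level $\alpha$ on $\cF_n(e_n)$ for every $n$. Its minimal power against $H_{1,c}(k_n,C_1,C_2)$ tends to one whenever at least one of $C_1,C_2$ is complete and
$$
\frac{\min(k_n,n-k_n)}{1+e_n}\to\infty .
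$$
\item[(ii)] If $e_n=o(n)$, there is a rank-based estimator $\hat C_n$ such that, under $H_{0,c}$ with any complete copula $C$,
$$
\sup_{\vec F\in\cF_n(e_n)}\Pr(\|\hat C_n-C\|_\infty>\varepsilon)\to0\qquad\text{for every }\varepsilon>0 .
$$
\item[(iii)] If $\limsup e_n/n>0$, no estimator has the property in (ii). Moreover, for every $\varepsilon>0$ there are complete copulas $C_1\ne C_2$ such that, for infinitely many $n$ and all $k$, every test of level $\alpha$ on $\cF_n(e_n)$ has minimal power at most $\alpha+\varepsilon$ against $H_{1,c}(k,C_1,C_2)$.
\end{enumerate}
\end{thm}

Lemma~\ref{lem:flag}, Proposition~\ref{prop:bound} and parts (i) and (ii) are proved in \ref{app:unknown}. Part (iii) is proved in \ref{app:lower}.

\section{Discussions and specific situations}\label{sec:disc}

\subsection{Completeness of the usual copulas}\label{sec:ex}

Condition~\ref{cond:complete} involves only bivariate margins. For an exchangeable pair, $T=T_{12}$ is self-adjoint, and it suffices to check that $\scal{f}{Tf}>0$ for $f\ne0$.

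First consider the copula of $(ZY_1,ZY_2)$, where $(Y_1,Y_2)$ is standard normal with correlation $\varrho\in(0,1)$ and $Z>0$ is independent of it. Let $G$ be the c.d.f.\ of $ZY_1$, and let $f_r(z)$ be the coefficients of $y\mapsto f\{G(zy)\}$ in the orthonormal Hermite basis. Mehler's formula gives
$$
\scal{f}{Tf}=\E\sum_{r\ge0}\varrho^rf_r(Z)^2>0 .
$$
Reflecting one coordinate covers $\varrho<0$. This includes the Gaussian and Student copulas.

Next consider an Archimedean copula whose generator $g$ is the Laplace transform of $Z>0$. It is the law of $U_j=g(E_j/Z)$, with $E_j$ independent standard exponential variables, independent of $Z$. Hence
$$
\scal{f}{Tf}=\E\Big\{Z\int_0^\infty f\{g(x)\}e^{-Zx}\,\d x\Big\}^2 .
$$
If this is zero, the Laplace transform of $f\circ g$ converges absolutely and vanishes at almost every value of $Z$. When $Z$ has a density, analyticity gives $f=0$; this covers the Clayton and Gumbel--Hougaard copulas. When $Z$ charges every positive integer, the change of variable $y=e^{-x}$ and the Weierstrass theorem give $f=0$; this covers the Frank copula.

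\subsection{A specific situation}

Suppose that two quantities are recorded daily, and that each recalibration of an instrument applies a new unknown increasing transformation to its readings. If both instruments are recalibrated together once a year, some changes between complete copulas cannot be detected, however long the record. If each is recalibrated every sixteen days, eight days after the other, every such change can be detected from long enough records on both sides, without knowing the dates.

With known dates, recalibration every three days with a shift of one day is enough. In this last schedule, the cells contain one or two observations. Ranks computed between consecutive breaks, as in \citet{Roh16}, then retain only Kendall's tau, whereas ranks computed separately within the segments of each margin determine a complete copula among all complete copulas.

\subsection{Serial dependence and open questions}

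If the observations are $q$-dependent, keeping one in every $q+1$ gives an independent sample. Parts (i) and (ii) of Theorem~\ref{thm:unknown} therefore apply to this subsample when the separation $8$ is replaced by $8(q+1)$. We make no claim under strong mixing.

Our results describe what can be learned. The constants in \eqref{tuning} are far too conservative for ordinary sample sizes, and we report no simulations. No rate is proved for $\hat C_n$, and Proposition~\ref{prop:local} concerns known instants only. We do not know the smallest separation that can replace $8$, nor whether $C'$ has to be complete in Theorem~\ref{thm:id}(ii).

\appendix
\renewcommand{\thelemma}{\Alph{section}\arabic{lemma}}

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

Define operators on $L^2$ by
$$
Vf(u)=\int_0^uf(x)\,\d x,\qquad V^*f(u)=\int_u^1f(x)\,\d x,\qquad W=V-V^* .
$$
Differentiation shows that all three are injective, and $W^*=-W$.

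\begin{lemma}\label{lem:op}
(i) A closed subspace of $L^2$ that contains $1$ and is invariant under $V$ equals $L^2$.

(ii) Let $A$ be a bounded injective operator on $L^2$ with $A^*=A$ or $A^*=-A$. Then every $y\in L^2$ belongs to the closed linear span of $\{A^ry:r\ge1\}$.
\end{lemma}

\begin{proof}
Since $V^r1(u)=u^r/r!$, the subspace in (i) contains the polynomials. For (ii), the operator $Q=A^*A/\|A\|^2=\pm A^2/\|A\|^2$ is injective and self-adjoint, with $0\le Q\le\mathrm{Id}$. By the spectral theorem, $(\mathrm{Id}-Q)^my\to0$ as $m\to\infty$. Finally, $\mathrm{Id}-(\mathrm{Id}-Q)^m$ is a polynomial in $A$ without constant term.
\end{proof}

Consider a path with vertices $0,\ldots,L$, rooted at $0$, whose edge $\{r-1,r\}$ has colour $j_r$. Put $A_r=V$ if this edge requires $U_{rj_r}<U_{r-1,j_r}$, and $A_r=V^*$ otherwise. Integrating out $\vec U_L,\ldots,\vec U_1$ in turn shows that the conditional probability of all the comparisons, given $\vec U_0$, is $x(U_{0j_1})$, where
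\begin{equation}\label{pathfun}
x=A_1T_{j_1j_2}A_2T_{j_2j_3}\cdots T_{j_{L-1}j_L}A_L1 .
\end{equation}
We call $x$ the \emph{function of the path}. The path with one vertex has function $1$. When several paths are glued at their roots, their events are conditionally independent given the root. The probability of the resulting tree is therefore the mean of the product of their functions. In particular, gluing two paths with functions $x,y$ and first colours $j,l$ gives a path of probability $\scal{x}{T_{jl}y}$.

Below, we work with formal expressions in the operators. For such an expression, $x$ denotes its value under $C$, and $x'$ its value when each $T_{jl}$ is replaced by the operator $T'_{jl}$ of $C'$. Expanding each factor $W=V-V^*$ writes $x$ and $x'$ as the same linear combination of functions of paths.

\begin{proof}[Proof of Theorem \ref{thm:id}(i)]
Fix $j$, take $l$ as in Condition~\ref{cond:complete} for $C$, and put
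\begin{equation}\label{K}
K_j=V^*T_{jl}WT_{lj}V .
\end{equation}
This is a product of injective operators, and $K_j^*=-K_j$. Let $\cE_j$ consist of $1$ and of the expressions
$$
K_j^{r_1}VK_j^{r_2}V\cdots K_j^{r_s}V1,\qquad s\ge1,\quad r_1,\ldots,r_s\ge1 .
$$

\emph{Step 1: density.} If $x\in\cE_j$, then $K_j^rVx\in\cE_j$ for all $r\ge1$. By Lemma~\ref{lem:op}(ii), $Vx$ lies in the closed span of $\cE_j$. By Lemma~\ref{lem:op}(i), this closed span is $L^2$.

The span of $\cE_j$ is also uniformly dense in the continuous functions on $[0,1]$. Indeed, it contains the constants and the functions $K_jVx=V^*(T_{jl}WT_{lj}V^2x)$, with $x$ in a dense subspace of $L^2$. The operator $T_{jl}WT_{lj}V^2$ has dense range, because its adjoint is injective. Also, $V^*$ is continuous from $L^2$ to the uniform norm. The uniform closure of the span thus contains the constants and $V^*L^2$, hence all polynomials.

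\emph{Step 2: two bilinear forms are determined.} Consider the paths in the expansion of an element of $\cE_j$ other than $1$. Each factor $W$ gives a single edge of colour $l$. The first bead corresponds to $V^*$ and has two vertices. An inner bead corresponds to $VV^*$ or $VVV^*$ and has three or four vertices. The last bead corresponds to $VV$ and has three vertices. These paths are therefore $j$-legs.

Gluing two of them at their roots, or joining their roots by an edge of colour $j$, creates a central bead with three or four vertices. The result, rooted at one end, is again a $j$-leg, hence a spider. If one of the two is replaced by the one-vertex path, the result is a $j$-leg whose first bead has two or three vertices. Since $\scal11$ and $\scal{1}{V1}$ do not depend on the copula, the hypothesis gives
\begin{equation}\label{gram}
\scal{x'}{y'}=\scal xy,\qquad \scal{x'}{Vy'}=\scal{x}{Vy},\qquad x,y\in\cE_j .
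\end{equation}

\emph{Step 3: the functions are determined.} By Step~1 and the first identity in \eqref{gram}, the map $x\mapsto x'$ is well defined and extends to a linear isometry $\Phi$ of $L^2$ into itself, with $\Phi1=1$. The second identity gives $\Phi^*V\Phi=V$. Suppose that $\Phi f=f$, and put $g=Vf$. Then $\Phi^*g=\Phi^*V\Phi f=g$, so that
$$
\|\Phi g-g\|^2=2\|g\|^2-2\scal{g}{\Phi^*g}=0 .
$$
The fixed vectors of $\Phi$ thus form a closed $V$-invariant subspace containing $1$. By Lemma~\ref{lem:op}(i), $\Phi=\mathrm{Id}$. Hence $x'=x$ for all $x\in\cE_j$.

\emph{Step 4: the copula is determined.} Take $x_j\in\cE_j$ for $j=1,\ldots,d$, not all equal to $1$. The integral of $\prod_jx_j(u_j)$ with respect to $C$ is a linear combination of probabilities of spiders, because all the first beads have two vertices. By the hypothesis and Step~3,
$$
\int\prod_{j=1}^dx_j(u_j)\,\d C(\vec u)=\int\prod_{j=1}^dx'_j(u_j)\,\d C'(\vec u)=\int\prod_{j=1}^dx_j(u_j)\,\d C'(\vec u).
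$$
The equality is trivial if every $x_j$ is $1$. By multilinearity and Step~1, the two extreme terms agree for all continuous functions $x_1,\ldots,x_d$. Thus $C'=C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}(ii)]
For $j\in\{1,2\}$, write $l=3-j$ and $T_j=T_{jl}$, and keep the definition \eqref{K}. Now let $\cE_1,\cE_2$ be the smallest sets of expressions that contain $1$ and satisfy
$$
y\in\cE_l\quad\Longrightarrow\quad VT_jy\in\cE_j\ \text{ and }\ K_j^rT_jy\in\cE_j\ \text{ for all }r\ge1 .
$$
The prefix $VT_j$ adds one edge of colour $j$. The prefix $K_j^rT_j$ adds runs with $1,1,2,1,\ldots,2,1,1$ edges, the first and last of colour $j$; for $r=1$ these are three single edges. By induction, every non-trivial path in the expansion of an element of $\cE_j$ belongs to $\cP_3$ and starts with colour $j$, and its first two runs, when present, are single edges. Gluing two such paths at their roots gives a path of $\cP_3$, whether their first colours agree or not. Hence
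\begin{equation}\label{gram3}
\scal{x'}{z'}=\scal xz,\qquad\scal{x'}{T_j'y'}=\scal{x}{T_jy},\qquad x,z\in\cE_j,\quad y\in\cE_l .
\end{equation}

Let $D_j$ be the closed span of $\cE_j$ under $C$. Lemma~\ref{lem:op}(ii), applied to $K_j$, gives $T_jD_l\subset D_j$ for both values of $j$. It follows that $(T_jT_l)^rD_j\subset T_jD_l$ for all $r\ge1$. The operator $T_jT_l=T_l^*T_l$ is injective and self-adjoint, so a second application of Lemma~\ref{lem:op}(ii) gives $D_j\subset\overline{T_jD_l}$. Consequently,
$$
VD_j\subset\overline{VT_jD_l}\subset D_j ,
$$
and $D_j=L^2$ by Lemma~\ref{lem:op}(i). As $C'$ is complete, the same is true under $C'$.

By \eqref{gram3}, the map $x\mapsto x'$ on $\cE_j$ therefore extends to a unitary operator $\Phi_j$, and $T'_j\Phi_l=\Phi_jT_j$. For $y\in\cE_l$,
$$
\Phi_jVT_jy=VT'_j\Phi_ly=V\Phi_jT_jy .
$$
The vectors $T_jy$ span a dense subspace, so $\Phi_j$ commutes with $V$. Since $\Phi_j1=1$, Lemma~\ref{lem:op}(i) gives $\Phi_j=\mathrm{Id}$ for $j=1,2$. Thus $T_{12}'=T_{12}$, and $C(u_1,u_2)=\scal{\1_{[0,u_1]}}{T_{12}\1_{[0,u_2]}}$ shows that $C'=C$.
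\end{proof}

\section{Proofs of Lemma \ref{lem:place}, Theorem \ref{thm:known}(i) and Proposition \ref{prop:local}}\label{app:known}

\begin{proof}[Proof of Lemma \ref{lem:place}(i)]
In this proof, a cell means the intersection of a cell with $I$. If one of them has $v$ elements, any injection into it is a placement. Otherwise there are more than $2v+3$ cells. Discard the first and the last, and number the others from left to right. Each has at least four elements.

Put the root at the first instant of cell $1$. If a first bead has three vertices, put its middle vertex at the second instant. From now on, each unfinished leg has a current bead, of which only the last vertex remains to be placed. A \emph{move} of a leg places this vertex, and then places the next bead except for its last vertex. If the next bead is the final one, it is placed entirely and the leg is finished. A move thus uses one instant, followed by at most three.

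For $c=1,2,\ldots$, as long as some leg is unfinished, perform the following step. Let $j$ be the colour of the break between cells $c$ and $c+1$.
\begin{itemize}
\item If there is an unfinished $j$-leg, move it, using the last instant of cell $c$ and the first instants of cell $c+1$.
\item Otherwise, if cell $c$ is still empty, move any unfinished leg inside cell $c$.
\end{itemize}
No instant is used twice, since each cell has at least four. While the $j$-leg is unfinished, its current bead is completed before every break of colour $j$. Each of its beads therefore lies in one $j$-segment. An edge joining two of its beads either stays in one cell or crosses a single break, whose colour $j$ differs from the colour of the edge. All the constraints of a placement are thus respected.

If no move is made at step $c$, then cell $c+1$ is empty and a move is made at step $c+1$. Fewer than $v$ moves are needed in total, so the construction ends within $2v$ steps. There are enough cells for this.
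\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:place}(ii)]
Again, we may assume that no cell has $v$ instants in the stretch. The stretch then contains at least $(v+1)^2-1=v(v+2)$ breaks, at distinct instants. List their colours in time order.

Suppose that $v+1$ successive breaks have the same colour, say $2$. They delimit $v$ segments of colour $2$, each with at least $\kappa$ instants, inside a single $1$-segment. Removing the edges of colour $1$ from $\omega$ leaves at most $v$ components, each with at most $\kappa$ vertices. Placing one component in each of these segments gives a placement.

Otherwise, the colour changes at least $v+1$ times along the list. Let $J_0,\ldots,J_v$ be the first $v+1$ cells of the stretch that are bounded by two breaks of different colours. Let $\Sigma_r$ be the interval from the beginning of $J_{r-1}$ to the end of $J_r$. All the breaks inside $\Sigma_r$ have one colour, and the two breaks that bound it have the other. So $\Sigma_r$ is a whole segment of that other colour, and $|\Sigma_r|\ge\kappa$. These colours alternate with $r$, and $\Sigma_r$ meets no $\Sigma_s$ with $|r-s|\ge2$.

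The path has at most $v-1$ runs. After dropping $J_0$ and renumbering if necessary, its $r$th run has the colour of $\Sigma_r$. Choose $i_r\in J_r$. Put the ends of the $r$th run at $i_{r-1}$ and $i_r$, and its inner vertices, at most $\kappa-2$ in number, at other instants of $\Sigma_r$. The map is injective, because $\Sigma_r$ contains no other $i_s$ and two consecutive runs never both have inner vertices.
\end{proof}

We use the inequality of \citet{Hoe63} in the following form. The average of $N$ independent variables with values in an interval of length $c$ deviates from its mean by more than $x$ with probability at most $2\exp(-2Nx^2/c^2)$.

\begin{proof}[Proof of the level statement and of part (i) of Theorem \ref{thm:known}]
Under $H_{0,c}$, each $\bar\chi^\pm_{h,r}$ is an average of $2^r$ independent Bernoulli variables with mean $p_{\omega_h}(C)$. It deviates from this mean by more than $\rho_{h,r}$ with probability at most $\beta_{h,r}$. The rejection probability is thus at most $2\sum_{h,r}\beta_{h,r}\le\alpha\pi^2/12<\alpha$.

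Under the alternative, Theorem~\ref{thm:id} provides $h$ with $p_{\omega_h}(C_1)\ne p_{\omega_h}(C_2)$. At least $L_n/w_h-2$ windows lie entirely on each side of $k_n$. Let $r=r_n$ be the largest integer with $2^r\le L_n/w_h-2$. Then $r\le R_h$, $r\to\infty$ and $\rho_{h,r}\to0$. Moreover,
\begin{equation}\label{diff}
\bar\chi^-_{h,r}-\bar\chi^+_{h,r}=p_{\omega_h}(C_1)-p_{\omega_h}(C_2)+O_{\Pr}(2^{-r/2}),
\end{equation}
uniformly in the margins and in the copulas. The minimal power therefore tends to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
The probability \eqref{pomega} is a bounded multilinear form in the densities at the vertices. Hence $\pi_h(\theta)=p_{\omega_h}(C_\theta)$ is continuously differentiable. Let $s(\theta)$ be the dimension of the span of all the gradients $\nabla\pi_h(\theta)$. The set $\Theta_0=\{s=q\}$ is open.

Suppose that it misses a non-empty open set $O\subset\Theta$. Let $\theta_0$ maximize $s$ over $O$, and choose $s(\theta_0)<q$ functions $\pi_h$ with independent gradients at $\theta_0$. Near $\theta_0$, these gradients remain independent, and by maximality they span all the others. By the implicit function theorem, the common level set of the chosen functions contains a non-constant continuously differentiable curve through $\theta_0$. Every $\pi_h$ is constant along this curve, which contradicts Theorem~\ref{thm:id}. So $\Theta_0$ is dense.

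For $\theta\in\Theta_0$, there are a set $H$ of $q$ indices and $c>0$ such that $\max_{h\in H}|\pi_h(\theta_n)-\pi_h(\theta)|\ge c\|\theta_n-\theta\|$ for large $n$. For each $h\in H$, choose $r$ as in the previous proof. Since $\liminf L_n/n>0$, the number $2^r$ is of order $n$ and $R_h-r$ is bounded. Thus $\rho_{h,r}=O(n^{-1/2})$, and \eqref{diff} gives the result.
\end{proof}

\section{Proofs of Lemma \ref{lem:flag}, Proposition \ref{prop:bound} and Theorem \ref{thm:unknown}(i)--(ii)}\label{app:unknown}

\begin{proof}[Proof of Lemma \ref{lem:flag}]
Write $F=F_{tj}$ and $G=F_{t+1,j}$. Exchanging $X_{tj}$ and $X_{t+1,j}$ changes the sign of \eqref{flag}. Its mean is therefore zero when $F=G$.

If $F\ne G$, the first two of the four variables have c.d.f.\ $F$ and the last two have c.d.f.\ $G$. The first term of \eqref{flag} has mean
$$
\mu=\int2F^2(1-G)\,\d G+\int2(1-F)^2G\,\d G=\frac13+2\int(F-G)^2\,\d G ,
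$$
which is the identity of \citet{Leh51}. Almost surely, exactly one of the three ways of dividing the four variables into two pairs gives $\sigma=1$. The two mixed divisions have equal probabilities, so the second term has mean $(1-\mu)/2$. This gives the formula for $\delta_{tj}$.

Let $D=\|F-G\|_\infty$ be attained at $x_0$, and suppose that $F(x_0)-G(x_0)=D$. For $x\ge x_0$, we have $F(x)-G(x)\ge F(x_0)-G(x)$. Hence
$$
\int(F-G)^2\,\d G\ge\int_{G(x_0)}^{F(x_0)}\{F(x_0)-u\}^2\,\d u=D^3/3 .
$$
If $G(x_0)-F(x_0)=D$, use $x\le x_0$ in the same way.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
We may assume $\epsilon<1$, since otherwise $\rho>1$. Write $p=p_\omega(C)$. Call a window \emph{regular} if it contains no exceptional instant. At most $e$ windows are not regular.

\emph{Step 1: one regular window.} The breaks inside the window are $8$-separated, so Lemma~\ref{lem:flag} applies to every $x=(t,j)\in P$. For $S\subset P$, put $\delta_S=\prod_{x\in S}\delta_x$. Then $\delta_S=0$ if $S\notin\cS$. For $S\in\cS$, the factors of $\phi_S$ and the variable $\chi_S$ use disjoint sets of observations. Thus
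$$
\E\,\phi_S=\delta_S,\qquad\E(\phi_S\chi_S)=\delta_S\,\E\chi_S .
$$

Consider an edge of colour $j$ placed at the instants $i,i'$. No break of $S$ with colour $j$ lies between them, so Lemma~\ref{lem:flag} gives
$$
\|F_{ij}-F_{i'j}\|_\infty\le D:=\sum_{x\in P\setminus S}\delta_x^{1/3}.
$$
If $X_{ij}<X_{i'j}$, then $U_{ij}\le U_{i'j}+D$; otherwise $U_{ij}\ge U_{i'j}-D$. The indicators $\1(X_{ij}<X_{i'j})$ and $\1(U_{ij}<U_{i'j})$ can therefore differ only if $|U_{ij}-U_{i'j}|\le D$, an event of probability at most $2D$. Summing over the edges gives
\begin{equation}\label{bias1}
|\E\chi_S-p|\le2v\sum_{x\in P\setminus S}\delta_x^{1/3}.
\end{equation}

\emph{Step 2: averages.} Let $a_S$ and $b_S$ be the sums of $\delta_S$ and of $\delta_S\E\chi_S$ over the regular windows, divided by $N$. For $x\notin S$, we have $\delta_S\delta_x^{1/3}=\delta_S^{2/3}\delta_{S\cup\{x\}}^{1/3}$. By \eqref{bias1} and H\"older's inequality,
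\begin{equation}\label{bias2}
|b_S-p\,a_S|\le2v\sum_{x\in P\setminus S}a_S^{2/3}\,a_{S\cup\{x\}}^{1/3},\qquad S\in\cS .
\end{equation}
The variables averaged in $\hat a_S$ and $\hat b_S$ lie in $[-1,1]$ and are independent across windows. The means of these averages are within $e/N$ of $a_S$ and $b_S$. Since $|\cS|\le2^{dw}$, Hoeffding's inequality shows that, with probability at least $1-\beta$,
\begin{equation}\label{event}
|\hat a_S-a_S|\le\epsilon\quad\text{and}\quad|\hat b_S-b_S|\le\epsilon\qquad\text{for all }S\in\cS .
\end{equation}

\emph{Step 3: the selected schedule.} Assume \eqref{event}, and write $S=\hat S$ and $\hat a=\hat a_{\hat S}$. Comparison with the empty set gives $\hat a\ge\eta^{|S|}\ge\eta^{w-1}$, so $\epsilon=\eta^w\le\eta\hat a$. In particular, $a_S\le2\hat a$.

Let $x\in P\setminus S$. If $S\cup\{x\}\notin\cS$, then $a_{S\cup\{x\}}=0$. Otherwise, the definition of $\hat S$ gives $\hat a_{S\cup\{x\}}\le\eta\hat a$, so $a_{S\cup\{x\}}\le2\eta\hat a$. Inserting these bounds in \eqref{bias2}, and using $|P|\le dw$, we obtain
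$$
|\hat b_S-p\,\hat a|\le2\epsilon+4vdw\,\eta^{1/3}\hat a\le6vdw\,\eta^{1/3}\hat a=\rho\,\hat a .
$$
Divide by $\hat a$. Truncation to $[0,1]$ can only reduce the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}(i)]
By Proposition~\ref{prop:bound}, the rejection probability under $H_{0,c}$ is at most $2\sum_{h\ge1}\sum_{r\ge0}\alpha2^{-h-r-2}=\alpha$.

Under the alternative, Theorem~\ref{thm:id}(i) provides $h$ with $\gamma=|p_{\omega_h}(C_1)-p_{\omega_h}(C_2)|>0$. Let $r$ be the largest integer with $2^rw_h\le\min(k_n,n-k_n)$. Then $N=2^r\to\infty$, $e_n/N\to0$, $\beta\to0$ and $\log(1/\beta)=O(\log N)$. Hence $\rho\to0$. The first group of windows has copula $C_1$, and the last has copula $C_2$. As soon as $4\rho<\gamma$, Proposition~\ref{prop:bound} shows that the test rejects with probability at least $1-2\beta$, for every $\vec F\in\cF_n(e_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}(ii)]
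The set of copulas is compact for the uniform norm, and uniform convergence of copulas implies weak convergence. The boundary of the event in \eqref{pomega} consists of ties, which have probability zero. Each $p_\omega$ is therefore continuous on this set.

Compute $\hat p_{\omega_h}$ from $N=\ip{n/w_h}$ windows, with $\beta=1/(n+1)$ and $e=e_n$. Put $\hat p_{\omega_h}=0$ if $N=0$. For a copula $C'$, define
$$
M_n(C')=\sum_{h\ge1}2^{-h}|\hat p_{\omega_h}-p_{\omega_h}(C')|,\qquad
M(C')=\sum_{h\ge1}2^{-h}|p_{\omega_h}(C)-p_{\omega_h}(C')| .
$$
Both functions are continuous. Let $\hat C_n$ be the first element of a fixed dense sequence of copulas at which $M_n$ is within $1/n$ of its infimum. Then $M(\hat C_n)\le2M_n(C)+1/n$. By Proposition~\ref{prop:bound}, the right-hand side tends to zero in probability, uniformly over $\cF_n(e_n)$. By Theorem~\ref{thm:id}(i) and compactness, $M$ is bounded away from zero on $\{C':\|C'-C\|_\infty\ge\varepsilon\}$. The conclusion follows.
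\end{proof}

\section{Proofs of Theorem \ref{thm:known}(ii), Theorem \ref{thm:unknown}(iii) and Proposition \ref{prop:sharp}}\label{app:lower}

Fix $n$ and a schedule $B$. Let $\vec R$ be the array of the ranks of the $U_{ij}$ within their $j$-segments. If $\vec X_i$ has copula $C^{(i)}$, the law $Q_{\vec C}$ of $\vec R$ depends only on $\vec C=(C^{(1)},\ldots,C^{(n)})$. We write $d_{\rm TV}$ for the total variation distance, that is, the largest difference between the probabilities of an event. The first lemma shows that, in the worst case over the margins, no procedure can use more than $\vec R$.

\begin{lemma}\label{lem:ramsey}
Let $\vec C$ and $\vec C'$ consist of copulas with densities. For every measurable $\psi:\R^{nd}\to[0,1]$,
$$
\inf_{\vec F\in\cF(B)}|\E_{\vec C,\vec F}\,\psi-\E_{\vec C',\vec F}\,\psi|\le d_{\rm TV}(Q_{\vec C},Q_{\vec C'}).
$$
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. For $\vec z\in\N^{nd}$, put $\bar\psi(\vec z)=\int_{(-1,0]^{nd}}\psi(\vec z+\vec y)\,\d\vec y$. The \emph{type} of $\vec z$ is the ordering of its entries, ties included. An array of a given type is determined by the set of its values, whose cardinality $q$ is fixed by the type.

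The theorem of \citet{Ram30} states that, if the $q$-element subsets of an infinite set are divided into finitely many classes, then some infinite subset has all its $q$-element subsets in one class. Apply it to each of the finitely many types in turn, with the classes defined by $\ip{\bar\psi/\varepsilon}$. We obtain an infinite set $Z\subset\N$ such that, on $Z^{nd}$, the function $\bar\psi$ is within $\varepsilon$ of a $[0,1]$-valued function of the type.

Let $M$ be a large integer. To each segment $s$ of each margin, assign elements $z_{s,1}<\cdots<z_{s,M}$ of $Z$, in such a way that different segments receive sets lying in disjoint intervals. On $s$, let the margin be uniform on $\bigcup_{a=1}^M(z_{s,a}-1,z_{s,a}]$. This defines $\vec F\in\cF(B)$, and almost surely
$$
X_{ij}=z_{s,\lceil MU_{ij}\rceil}+(MU_{ij}-\lceil MU_{ij}\rceil),
$$
where $s$ is the $j$-segment of $i$.

Replace each copula density by its averages over the cubes of the grid of mesh $1/M$. The law of $(\lceil MU_{ij}\rceil)$ is unchanged. The remainders become uniform on $(-1,0]^{nd}$ and independent of this array. As $M\to\infty$, the replacement changes the law of $(\vec U_1,\ldots,\vec U_n)$ by $o(1)$ in total variation. Hence $\E\psi=\E\bar\psi((\lceil X_{ij}\rceil))+o(1)$ under both $\vec C$ and $\vec C'$.

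Outside an event of probability at most $dn^2/M$, the integers $\lceil MU_{ij}\rceil$, $i=1,\ldots,n$, are distinct for each $j$. The type of $(\lceil X_{ij}\rceil)$ is then a function of $\vec R$. So there is a function $g$ with values in $[0,1]$, the same for $\vec C$ and $\vec C'$, such that $|\E\psi-\E g(\vec R)|\le\varepsilon+o(1)$ under both. Let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

We also use the Borsuk--Ulam theorem: a continuous map from a sphere of $\R^{q+1}$ to $\R^q$ takes the same value at two antipodal points.

\begin{lemma}\label{lem:pair}
For every $m\ge1$ and $\varepsilon>0$, there are complete copulas $C_1\ne C_2$ with densities such that $d_{\rm TV}(C_1,C_2)\le\varepsilon/m$, and the componentwise ranks of an i.i.d.\ sample of size at most $m$ have the same law under both.
\end{lemma}

\begin{proof}
For positive numbers $a_r$ with $\sum_ra_r<d^{-2}$, the function
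$$
c_{\vec a}(\vec u)=1+\sum_{j<l}\sum_{r\ge1}a_r\cos(\pi ru_j)\cos(\pi ru_l)
$$
is a copula density. For $j\ne l$, the operator $T_{jl}$ is diagonal in the cosine basis of $L^2$, with eigenvalues $1,a_1/2,a_2/2,\ldots$. The copula is thus complete.

The law of the ranks of $m$ observations is a point of $\R^q$, with $q=(m!)^d$, and it depends continuously on $(a_1,\ldots,a_{q+1})$. Keep the other coefficients fixed, and apply the Borsuk--Ulam theorem on a sufficiently small sphere. The ranks of a smaller sample are a function of those of a sample of size $m$ that contains it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}(ii)]
There is $m$ such that $L_n\le m$ for infinitely many $n$. Take $C_1,C_2$ from Lemma~\ref{lem:pair}, and fix such an $n$. Suppose that $L_n^-\le m$, and compare $H_{1,c}(k_n,C_1,C_2)$ with the null hypothesis with copula $C_2$.

The array $\vec R$ is a function of the ranks within the maximal stretches, which are independent from one maximal stretch to another. A maximal stretch that lies on one side of $k_n$ gives the same law under both hypotheses. At most one of them meets both sides, and it has at most $m$ observations up to time $k_n$. The two laws of $\vec R$ are therefore at distance at most $\varepsilon$. By Lemma~\ref{lem:ramsey}, every test of level $\alpha$ has minimal power at most $\alpha+\varepsilon$. If instead $L_n^+\le m$, use the null hypothesis with copula $C_1$.
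\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}(iii)]
There is $m$ such that $e_n\ge n/m$ for infinitely many $n$. Let $B_n$ consist of simultaneous breaks at the multiples of $m$. For these $n$, we have $\cF(B_n)\subset\cF_n(e_n)$, and every stretch has length at most $m$. The previous proof, which does not use Condition~\ref{cond:known}, gives the statement on tests.

For the same pair $C_1,C_2$, the law of $\vec R$ is the same whether all observations have copula $C_1$ or all have copula $C_2$. Apply Lemma~\ref{lem:ramsey} to $\psi=\1(\|\hat C_n-C_1\|_\infty<\|C_1-C_2\|_\infty/2)$. The two means of $\psi$ can be made arbitrarily close. If $\hat C_n$ had the property in (ii), they would tend to one and to zero uniformly in the margins.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Divide the sample into blocks of $m$ observations. By Lemma~\ref{lem:ramsey}, it suffices to find $C_1\ne C_2$ with densities that give the same joint law to the first coordinates of a block and the ranks of its second coordinates.

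(i) Let $c$ be the density of $C_1$ and $T=T_{12}$. For $m=2$, the joint law is determined by the quantities
$$
\E\{f(U_{11})g(U_{21})\1(U_{22}<U_{12})\}=\scal{f}{TVT^*g},\qquad f,g\in L^2 .
$$
Put $a(u)=2\pi\cos(2\pi u)$ and $b(u)=\sin(2\pi u)$. Then $Va=b$, $V^*a=-b$ and $\scal ab=0$. The operator $\Gamma f=f+\lambda\scal af\,b$ is invertible, its inverse being obtained by changing the sign of $\lambda$. Since $\Gamma^*f=f+\lambda\scal bf\,a$,
$$
\Gamma V\Gamma^*f=Vf+\lambda\scal bf\,b+\lambda\scal{a}{Vf}\,b+\lambda^2\scal bf\scal ab\,b=Vf .
$$
The operator $T'=T\Gamma$ thus satisfies $T'VT'^*=TVT^*$. Its kernel is
$$
c'(u_1,u_2)=c(u_1,u_2)+\lambda\,(Tb)(u_1)\,a(u_2).
$$
The functions $Tb$ and $a$ are bounded and have integral zero, so $c'$ is a copula density for small $\lambda>0$. The corresponding copula $C_2$ is complete because $\Gamma$ is invertible. It differs from $C_1$ because $Tb\ne0$.

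(ii) Consider the densities $1+\operatorname{sign}(u_1-1/2)\,h(u_2)$, where $|h|\le1$ and $\int_0^1h=0$. The operator $T_{12}$ has rank at most two, so these copulas are not complete. Given $\1(U_1>1/2)$, the variable $U_1$ is uniform on the corresponding half of $[0,1]$ and independent of $U_2$. The joint law for a block is therefore determined by the law of the $m$ indicators and of the ranks of the second coordinates, which is a point of $\R^q$ with $q=2^mm!$. Let $h$ range over a small sphere centred at zero in the span of $\cos(\pi ru)$, $r=1,\ldots,q+1$. The Borsuk--Ulam theorem gives $h\ne0$ such that $h$ and $-h$ produce the same law.
\end{proof}

\end{document}
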